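\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\Sq}{\mathcal{S}}
\newcommand{\bx}{\operatorname{box}}
\newcommand{\then}[1]{\triangleright_{#1}}
\newcommand{\up}{\uparrow}
\newcommand{\lf}{\leftarrow}
\newcommand{\rt}{\rightarrow}

\begin{document}
\title{Relocation-Free Storage and Retrieval\\ at Maximum Capacity on Floor Plans\\ of Any Shape with Constant Clearance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Relocation-Free Storage on Floor Plans with Constant Clearance}
\institute{}
\maketitle

\begin{abstract}
Grid-based warehouses gain capacity by giving up aisles, at the risk that loads block one another. When the arrival and departure sequences are known in advance, a rectangle with an open side of at least three cells can be filled and emptied without relocating any load. Real buildings, however, have pillars, interior walls and narrow doors. This paper proves that constant clearance is enough, whatever the shape. Consider any set of $n$ grid cells that a $38\times38$ square can sweep while staying inside it, with a door of nine cells along a side of one position of the square. For every pair of known sequences, all $n$ cells can be filled and then emptied with no relocation, and the arrangement can be computed in $O(n^2)$ time. The statement fails for a $2\times2$ square. Given a staging area outside the door, $m\le n$ robots complete each phase in $O(n+n\rho/m)$ timesteps, where $\rho$ is the farthest the square must travel from the door. With a single door, this is optimal up to a constant factor if $m\ge\rho$ or if the mean distance to the door is $\Omega(\rho)$. For floor plans made of aligned tiles of side $152(k+1)$, with one tile side open, the arrangement can also be made robust to $k$-bounded changes in the departure sequence.
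\end{abstract}

\section{Introduction}

Floor space is expensive, and a conventional warehouse spends much of it on aisles. Puzzle-based storage~\cite{guekim} removes the aisles, but reaching one load may then require moving others. Geft, Bekris and Yu~\cite{stormr} showed that advance information can eliminate this cost. If all loads first arrive and then depart, in known orders, a rectangle with an open side of at least three cells can be used at full capacity without relocations. This guarantee was later made robust to uncertain departures~\cite{robust}. Zhang, Geft, Yu and Bekris~\cite{zhang} showed how a team of robots can execute such arrangements without deadlock.

These results concern an obstacle-free rectangle in which every column has its own opening to the outside, and~\cite{zhang} leaves other environments, including those with static obstacles, to future work. It was therefore unclear whether aisles are unnecessary in general or only in this geometry. In a building with one door and many wings, all loads share the same entrance and passages. At full capacity the passages must hold loads too, and the two sequences may disagree arbitrarily about which loads belong there.

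This paper shows that a bound on the width of the passages suffices. The bound does not depend on the size of the building, its shape, or the number of obstacles.

\medskip
\textbf{Contributions:} All results assume that the arrival sequence and the planned departure sequence are known in advance.
\begin{itemize}
\item \emph{Completeness.} Every floor plan swept by a $38\times38$ square, with a nine-cell door on a side of one of its positions, can be used at $100\%$ density without relocations, for all sequences (Theorem~\ref{thm:main}). A $2\times2$ square does not suffice (Proposition~\ref{prop:lower}).
\item \emph{Scalability.} With a staging area outside the door, $m\le n$ robots execute these arrangements with makespan $O(n+n\rho/m)$, where $\rho$ is the radius of the sweep. For a single door, this matches a lower bound that also holds for plans with relocations, provided that $m\ge\rho$ or the mean distance to the door is $\Omega(\rho)$ (Theorem~\ref{thm:robots}).
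\item \emph{Robustness.} Connected unions of aligned tiles of side $152(k+1)$, with one tile side open, admit $k$-robust arrangements (Theorem~\ref{thm:robust}).
\end{itemize}

The proof of Theorem~\ref{thm:main} has three ingredients. First, a strip of width three and \emph{any} length can be grown from a corner between two filled regions, if three surplus loads may be set aside. Second, the cells between two parallel strips can store such surplus loads, so a long pair of strips pays for several further pairs. This yields a branching skeleton that leaves no load unstored. Third, any cell with two filled neighbors can be added to the construction for free, so the skeleton spreads to every wall.

\section{Related Work}

\textbf{Relocation-Free Ordered Storage.}
The closest work is~\cite{stormr}. We use its adjacency criterion (Section~\ref{sec:prelim}), and Lemma~\ref{lem:lanes} is a variant of its three-column algorithm. The composition rule in Section~\ref{sec:recipes} generalizes its idea of assigning loads to columns by one order and sorting each column by the other. Theorem~\ref{thm:robust} uses the partition into residue classes from~\cite{robust}. The robot model comes from~\cite{zhang}, which proves completeness of a prioritized planner on rectangles and studies its makespan experimentally.

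\textbf{Storage in General Layouts.}
If every load must be accessible at all times, the density of a rectangular grid is at most $2/3$~\cite{gue}. Guo and Yu~\cite{guo} study permanent accessibility on general graphs. They prove that maximizing capacity is NP-hard and report densities of roughly $50$--$60\%$ on four-connected benchmark maps. For known sequences, parking without relocations is NP-hard in tree-shaped train yards~\cite{hanou}. Exact and heuristic methods also exist for multi-robot storage with reshuffling~\cite{dissel}. We know of no earlier full-capacity guarantee for a general class of floor plans.

\textbf{Connected Orderings and Percolation.}
The problem asks for a placement under which two given orders both grow connected sets from the outside. When loads depart in their order of arrival, this is essentially an $st$-numbering~\cite{lempel}. Escoffier et al.~\cite{escoffier} seek a sparse graph on which given orders have connected prefixes, whereas here the graph is fixed and the orders are arbitrary. Repeatedly adding cells with two present neighbors is known as bootstrap percolation~\cite{chalupa}.

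\section{Problem Formulation}

\subsection{System Setup}

\textbf{Environment and Layout.}
A \emph{floor plan} is a finite set $W\subset\mathbb Z^2$ of $n$ cells, some of which are \emph{door cells}. Cells are adjacent if they share a side. Cells outside $W$ are walls or obstacles. The notation $[a,b]$ denotes an interval of integers.

\begin{definition}
A floor plan has \emph{clearance $K$} if it is the union of a family $\Sq$ of $K\times K$ squares that is connected under horizontal and vertical unit shifts. A \emph{standard door} consists of nine consecutive door cells along a side of some $S_0\in\Sq$, such that their nine neighbors across that side are not in $W$. The \emph{radius} $\rho$ is the maximum, over $S\in\Sq$, of the least number of shifts within $\Sq$ that lead from $S_0$ to $S$.
\end{definition}

The definition allows single-cell pillars, thin partitions, slanted walls, and any number of cycles and dead ends.

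\textbf{Robot Actions and Movement.}
As in~\cite{zhang}, in each timestep a robot moves forward, rotates by $90$ degrees, picks up, drops off, or waits. A robot carries at most one load and can pass beneath stored loads when empty. No two robots, and no two loads, share a cell. A robot may enter a cell that another robot is just leaving only if both move in the same direction.

The I/O row and conveyor of~\cite{zhang} presuppose an open side. We replace them with a \emph{staging area} outside $W$, which holds any number of robots and in which a load is handed over in constant time. The $m$ robots start there. They enter and leave $W$ at door cells, at most one per door cell and timestep.

\subsection{Problem Definition}

There are $n$ loads. In the \textbf{storage phase} they enter $W$ according to an arrival sequence $A$, until $W$ is full. In the \textbf{retrieval phase} they leave according to $D=(1,\dots,n)$. The \emph{makespan} of a phase is its number of timesteps.

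An \emph{arrangement} is a bijection between loads and cells. It \emph{satisfies} $A$ if each load has a path from a door cell to its own cell that avoids the loads arriving earlier. It satisfies $D$ if each load has such a path that avoids the loads departing later. These are the \emph{access paths}. An arrangement satisfying both sequences requires no relocations.

\begin{definition}
A floor plan is \emph{universal} if, for every $A$, some arrangement satisfies both $A$ and $D$.
\end{definition}

\section{Preliminaries}\label{sec:prelim}

Write $x<_1y$ if load $x$ departs before $y$, and $x<_2y$ if $x$ arrives \emph{after} $y$. An \emph{$i$-support} of a cell is an adjacent cell with a $<_i$-smaller load. The following criterion is from~\cite[Observations~2 and~3]{stormr}:
\begin{quote}
An arrangement satisfies $A$ and $D$ if and only if every cell other than a door cell has a $1$-support and a $2$-support.
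\end{quote}
It holds on every floor plan. Following $i$-supports never repeats a cell, so it traces an access path to a door cell. Conversely, the cell next to a load on its access path is a support.

We will fill $W$ one region at a time. A \emph{context} for a region $P$ is a pair $(R,B)$ of sets of cells outside $P$, called \emph{red} and \emph{blue}. A red cell stands for a load that is $<_1$-smaller than all loads offered to $P$, and a blue cell for one that is $<_2$-smaller. A cell may have both colors. A cell \emph{touches} a color if it is a door cell or has a neighbor of that color. It is \emph{free} if it touches both colors.

\begin{definition}
A \emph{filling} of $P$ in a context assigns distinct loads to the cells of $P$ so that each cell touches red or has a $1$-support in $P$, and each cell touches blue or has a $2$-support in $P$. The \emph{waste} of $P$ is the least $g\ge0$ such that every set of at least $|P|+g$ loads, under any two linear orders, contains loads that form a filling of $P$. It is infinite if there is no such $g$.
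\end{definition}

Thus $W$ is universal exactly when it has waste $0$ in the empty context. Enlarging a context cannot increase waste, and exchanging the two colors does not change it.

\section{Arrangement Algorithm}

The algorithm computes from $W$ alone a \emph{recipe}, which prescribes how to divide any set of loads among rectangular pieces. It then applies the recipe to the given sequences.

\subsection{Beams}

In the next two proofs, loads are taken from a pool. A filled cell counts as red if its load is $<_1$-smaller than every load left in the pool, and as blue if the same holds for $<_2$.

\begin{lemma}\label{lem:lanes}
Let $P=[1,3]\times[1,L]$ with $L\ge0$.
\begin{enumerate}
\item[(a)] If $(1,1)$ is free, and $(2,1)$ and $(3,1)$ touch opposite colors, then $P$ has waste $0$.
\item[(b)] If $(1,0)$ is uncolored and free, and $(2,0)$ and $(3,0)$ have opposite colors, then $P\cup\{(1,0)\}$ has waste $0$.
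\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, let the color for column $2$ be red and the color for column $3$ be blue. We use induction on $L$, the case $L=0$ being immediate. Let $x$ and $y$ be the $<_1$-minimum and the $<_2$-minimum of the pool. If $x\ne y$, they can be put on $(2,1)$ and $(3,1)$. Each supplies the support that the other lacks, and the two cells become red and blue, respectively.

(a) If $x\ne y$, place them in this way and apply (b) for $L-1$, with the free cell $(1,1)$. If $x=y$, put this load on $(1,1)$, which gets both colors. Now $(2,1)$ is free and takes the next $<_1$-minimum. Then $(3,1)$ is free and takes the next $<_2$-minimum. Apply (a) for $L-1$.

(b) If $x=y$, put this load on $(1,0)$ and apply (a) for $L$. Otherwise, put $x$ and $y$ on $(2,1)$ and $(3,1)$, and the next $<_2$-minimum on $(1,0)$. Then $(1,1)$ is free, and (b) for $L-1$ applies. \qed
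\end{proof}

Lemma~\ref{lem:lanes} applies at a door. The next lemma needs only a corner between a red region and a blue region. Its bound is independent of $L$.

\begin{lemma}\label{lem:beam}
Let $P=[1,w]\times[1,L]$ with $w\in\{3,4\}$ and $L\ge1$, and call row $1$ its \emph{base}. If every base cell touches red and an end cell of the base is free, then $P$ has waste at most $3$. If the base consists of door cells, then $P$ has waste $0$.
\end{lemma}

\begin{proof}
Let the free cell be $(w,1)$. If $w=4$, put the $L$ loads that are largest in $<_2$ in column $1$, increasing in $<_1$ from the base. These cells have their supports however column $2$ is filled. So assume $w=3$. The second claim now follows from Lemma~\ref{lem:lanes}(a).

For the first claim, fill rows from the base. Before row $i$ is filled, $(1,i)$ and $(2,i)$ touch red and $(3,i)$ touches blue. Let $z$ be the $<_2$-minimum of the pool.

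Suppose at least two loads in the pool are $<_1$-smaller than $z$. Take the two $<_1$-smallest loads and name them so that $x<_2x'$. Put $x',x,z$ on $(1,i),(2,i),(3,i)$. Then $x$ is a $2$-support of $x'$ and a $1$-support of $z$, while $z$ is a $2$-support of $x$. The row becomes red, red, blue, so the invariant persists. If every row is filled in this way, we are done.

Otherwise, at some row $i$, at most one load in the pool is $<_1$-smaller than $z$. Discard that load if it exists. Now $z$ is the minimum in both orders. If $i>1$, let $y$ be the load on $(3,i-1)$, and note that $y<_2z$.

\emph{Case 1: $i=1$ or $y<_1z$.} Put $z$ on $(3,i)$. This cell is free if $i=1$, and otherwise $y$ supports it in both orders. It gets both colors. Now $(2,i)$ is free and takes the next $<_2$-minimum. Then $(1,i)$ is free, $(2,i)$ is blue and $(3,i)$ is red, so Lemma~\ref{lem:lanes}(b) fills the rest.

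\emph{Case 2: $i>1$ and $z<_1y$.} Remove and discard the loads on $(1,i-1)$ and $(2,i-1)$. No lower row relies on them. Put $z$ on $(2,i-1)$, which still touches red. Then $y$ is a $2$-support of $z$, and $z$ is a new $1$-support of $y$. The cell $(2,i-1)$ gets both colors, so $(1,i-1)$ is free. Since $(3,i-1)$ is blue, Lemma~\ref{lem:lanes}(b) fills the rest.

In either case, at most three loads are discarded in total. \qed
\end{proof}

\subsection{Recipes}\label{sec:recipes}

A \emph{recipe} $\Gamma$ is an expression that covers a set of cells, whose number is denoted $|\Gamma|$. Recipes and their \emph{costs} in a context $\kappa$ are defined recursively.
\begin{enumerate}
\item A rectangle is a recipe, called a \emph{piece}. Its cost is its waste in $\kappa$.
\item If $\Gamma$ and $\Gamma'$ cover disjoint sets and $c$ is a color, then $\Gamma\then{c}\Gamma'$ is a recipe covering both sets. Its cost is the cost of $\Gamma$ in $\kappa$, plus the cost of $\Gamma'$ in the context obtained from $\kappa$ by giving color $c$ to all cells of $\Gamma$.
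\item If $H$ is a set of cells not covered by $\Gamma$, all free in $\kappa$, then $\Gamma+H$ is a recipe that also covers $H$. These cells are called \emph{spare} and belong to no piece. If $\Gamma$ costs $g$ in $\kappa$, then $\Gamma+H$ costs $\max\{0,g-|H|\}$.
\end{enumerate}
Enlarging the context cannot increase the cost. Exchanging the colors in both the recipe and the context preserves it.

\begin{lemma}\label{lem:recipe}
The waste of the set covered by a recipe is at most the cost of the recipe.
\end{lemma}

\begin{proof}
Use induction on the recipe, and let $\Gamma$ have cost $g$. For $\Gamma\then{\mathrm{red}}\Gamma'$, offer the $|\Gamma|+g$ loads that are smallest in $<_1$ to $\Gamma$, and all others to $\Gamma'$. Both parts receive enough loads. Every load on $\Gamma$ is $<_1$-smaller than every load on $\Gamma'$, so the two fillings combine. For blue, use $<_2$.

For $\Gamma+H$, there are at least $|\Gamma|+\max\{|H|,g\}$ loads. Fill $\Gamma$ first. At least $|H|$ loads remain, and a free cell accepts any of them. \qed
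\end{proof}

The next lemma allows a recipe to be extended next to any two of its pieces, regardless of the colors they were given. An \emph{anchor} of a recipe in a context $(R,B)$ is one of its pieces or one of the sets $R$ and $B$.

\begin{lemma}[Insertion]\label{lem:insert}
Let $P$ and $P'$ be distinct anchors of $\Gamma$, at least one of which is a piece. Let $\Gamma'$ cover only cells outside $\Gamma$ and its context, and let it have cost $g$ in the context $(P,P')$. Then some recipe has exactly the pieces and spare cells of $\Gamma$ and $\Gamma'$, and costs at most $g$ more than $\Gamma$.
\end{lemma}

\begin{proof}
View $\Gamma$ as an expression tree whose leaves are its pieces. By color symmetry, we may assume that $P$ is a piece, and that $P'$ is $R$, $B$, or a piece to the left of $P$. In the context in which $P$ is evaluated, all cells of $P'$ have a common color. If $P'$ is a piece, this is the color at the lowest common ancestor of $P'$ and $P$.

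Let $c$ be the other color. Replace the leaf $P$ by $P\then{c}\Gamma'$, exchanging the colors inside $\Gamma'$ if $c$ is blue. In the context of $\Gamma'$, the sets $P$ and $P'$ now have the required opposite colors, so the cost at this node rises by at most $g$. The contexts of the other nodes can only grow. Rules 2 and 3 do not amplify an increase in cost. \qed
\end{proof}

Two special cases are used repeatedly. In each, the two anchors are as in Lemma~\ref{lem:insert}.
\begin{description}
\item[Cell rule.] A new cell adjacent to two anchors can be inserted as a $1\times1$ piece at no cost.
\item[Beam rule.] A new rectangle with a base of $3$ or $4$ cells can be inserted at cost at most $3$, if every base cell is adjacent to one anchor and an end cell of the base is adjacent to the other. This follows from Lemma~\ref{lem:beam}.
\end{description}
A cell outside a rectangle has at most one neighbor in it. Hence the cell rule applies to \emph{every new cell with two covered neighbors that are not spare}.

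When a recipe is applied, each inserted piece is filled using only the colors of its two anchors. Its supports therefore lie in the piece itself or in those anchors.

\subsection{The Skeleton}

Let $W$ have clearance $38$ and a standard door. Choose coordinates so that the door is $[-4,4]\times\{-24\}$ and lies in the bottom row of $S_0$.

\emph{Hubs.} For $z\in29\mathbb Z^2$, let $\bx(z)=z+[-4,4]^2$. Call $z$ a \emph{hub} if its box lies in a square of $\Sq$. The origin is a hub. For a cardinal direction $e$, the hubs $z$ and $z+29e$ are \emph{linked} if one square of $\Sq$ contains both boxes.

Any $37$ consecutive integers contain an interval $[29j-4,29j+4]$. Hence every square of $\Sq$ contains a box, and two squares that differ by a unit shift contain a common box. The boxes inside one square form an array of size at most $2\times2$, so their hubs are at most two links apart. Thus the links form a connected graph, and a breadth-first tree $\mathcal T$ rooted at the origin has depth at most $2\rho+2$.

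\emph{Arms.} \emph{Slice $t$} of $(z,e)$ is the segment of nine cells that is perpendicular to $e$ and centered at $z+te$. Slices $-4$ to $4$ form $\bx(z)$, and slices $25$ to $33$ form $\bx(z+29e)$. Reserve pairwise disjoint subsets of $W$ as follows.
\begin{enumerate}
\item Reserve the box of every hub.
\item Whenever $z+29e$ is a child of $z$ in $\mathcal T$, reserve slices $5$ to $24$ of $(z,e)$. Also reserve slices $5$ to $24$ below the origin. These form the \emph{entrance} and end at the door.
\item Process the pairs $(z,e)$ for which $z$ is a hub and $e$ leads neither to its parent, nor to a child, nor into the entrance. Take all vertical pairs before the horizontal ones. For each pair, reserve slices $5,6,\dots,33$ in turn, stopping before the first slice that leaves $W$ or contains a reserved cell.
\end{enumerate}
Apart from the entrance, the slices reserved for $(z,e)$ form an \emph{arm} of $z$. Every hub has three arms, some of which may be empty. The \emph{skeleton} $Z$ is the set of reserved cells.

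\begin{lemma}\label{lem:cross}
Let $S\in\Sq$ contain $\bx(z)$. Then the column of $S$ through $z$ lies in $Z$. On each side of this column, some row of $S$ lies in $Z$ from the column to the edge of $S$.
\end{lemma}

\begin{proof}
Fix a direction $e$. The square $S$ contains the slices of $(z,e)$ from $-4$ up to some last slice $\ell\le33$. If $e$ follows an edge of $\mathcal T$, all these slices are reserved. The same holds if $e$ leads into the entrance, since then $\ell\le24$.

In the remaining case, they are all reserved unless step 3 stopped at a slice $t\le\ell$ that contained a reserved cell. Let $z'=z+29e$. That cell belongs to one of the following:
\begin{itemize}
\item the box of a hub $z'$, or an arm of $z'$ or of $z+58e$ in direction $-e$;
\item an arm perpendicular to $e$ that enters $\bx(z')$.
\end{itemize}
In the first case, slices $t$ to $33$ were already reserved. In the second case, $e$ is horizontal, because vertical pairs are processed first and the sets of step 2 meet no box. The perpendicular arm contains the whole top or bottom row of $\bx(z')$, so $t=25$. That row is therefore reserved in all slices from $-4$ to $33$. \qed
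\end{proof}

\begin{lemma}\label{lem:skeleton}
In the empty context, $Z$ has a recipe of cost $0$ in which all four neighbors of every spare cell lie in $Z$.
\end{lemma}

\begin{proof}
Each arm will be divided lengthwise into an \emph{edge line}, a \emph{narrow rail}, a \emph{center line} and a \emph{wide rail}, in this order, of widths $1$, $3$, $1$ and $4$. In an arm leading to a child, the narrow rail continues for one slice into the child's box. The entrance is divided in the same way.

For a hub $z$, use local coordinates with $z$ at the origin and its parent, or the door, below. Reflect them so that the two incoming rails end with
\[
N\supseteq[-3,-1]\times[-24,-4]\qquad\text{and}\qquad V\supseteq[1,4]\times[-24,-5].
\]
The $18$ cells of $H=\{0\}\times[-23,-6]$ are free in the context $(N,V)$.

By induction from the leaves of $\mathcal T$, we construct a recipe $\Gamma_z$ of cost $0$ in the context $(N,V)$. It covers $H$, the cell $(0,-5)$, and the boxes and arms of $z$ and its descendants, except for the three cells of $N$ in $\bx(z)$.

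For $e\in\{\lf,\up,\rt\}$, let $\ell_e$ be the last slice of the arm in direction $e$, with $\ell_e=4$ if the arm is empty. Let $\ell_e^+=25$ if the arm leads to a child, and $\ell_e^+=\ell_e$ otherwise. Start with the free cell $s_1=(0,-5)$, a recipe of cost $0$. Insert the following pieces in order (see Fig.~\ref{fig:hub}). The base of each beam lies along its first anchor. Omit $s_6$ and $V_\up$ if $\ell_\up=4$.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Piece & Anchors & Rule\\
\midrule
$s_2=(0,-4)$ & $N,\ s_1$ & cell\\
$N_\up=[1,3]\times[-4,\ell_\up^+]$ & $V,\ s_2$ & beam\\
$N_\lf=[-\ell_\lf^+,0]\times[-3,-1]$ & $N_\up,\ s_2$ & beam\\
$s_3=(0,0)$ & $N_\up,\ N_\lf$ & cell\\
$V_\lf=[-\ell_\lf,0]\times[1,4]$ & $N_\up,\ s_3$ & beam\\
$s_4=(4,-4)$ & $N_\up,\ V$ & cell\\
$N_\rt=[4,\ell_\rt^+]\times[-3,-1]$ & $N_\up,\ s_4$ & beam\\
$s_5=(4,0)$ & $N_\up,\ N_\rt$ & cell\\
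$V_\rt=[4,\ell_\rt]\times[1,4]$ & $N_\up,\ s_5$ & beam\\
$s_6=(0,5)$ & $N_\up,\ V_\lf$ & cell\\
$V_\up=[-4,-1]\times[5,\ell_\up]$ & $V_\lf,\ s_6$ & beam\\
$s_7=(-4,-4)$ & $N,\ N_\lf$ & cell\\
\bottomrule
\end{tabular}
\end{center}
There are at most six beams, so the cost is at most $18$.

In the box and arms of $z$, only cells on edge lines and center lines remain. Insert each edge line by the cell rule, moving away from the box. Each of its cells is adjacent to the narrow rail and to the preceding cell of the line. For the first cell, the preceding cell is $s_7$, $s_4$, or $(4,4)\in V_\rt$.

Each remaining center-line cell lies between two rails. Insert these cells by the cell rule as well, except for slices $6$ to $24$ of an arm leading to a child. The omitted cells are exactly that child's set $H$ and its cell $s_1$.

For each child $z+29e$, the recipe $\Gamma_{z+29e}$ has cost $0$ in the context $(N_e,V_e)$. Insert it by Lemma~\ref{lem:insert}. The resulting recipe $\Gamma$ still costs at most $18=|H|$, so $\Gamma_z=\Gamma+H$ costs $0$. This completes the induction.

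At the root, let $N$ and $V$ be exactly the two rectangles displayed above. Their bases consist of door cells, so they have waste $0$ by Lemma~\ref{lem:beam}. Hence $N\then{\mathrm{red}}(V\then{\mathrm{blue}}\Gamma_0)$ costs $0$ in the empty context. The cell rule adds $(0,-24)$ and, moving down from $s_7$, the edge line of the entrance. The recipe now covers $Z$. Every spare cell lies between two rails and between two center-line cells, all of which are in $Z$. \qed
\end{proof}

\begin{figure}[t]
\[
\renewcommand{\arraystretch}{1.25}\setlength{\arraycolsep}{5pt}
\begin{array}{r|ccccccc}
y\ \backslash\ x & \le-5 & -4 & [-3,-1] & 0 & [1,3] & 4 & \ge5\\ \hline
\ge6     &       & V_\up & V_\up & \circ & N_\up & \bullet & \\
5        &       & V_\up & V_\up & s_6   & N_\up & \bullet & \\
{[1,4]}  & V_\lf & V_\lf & V_\lf & V_\lf & N_\up & V_\rt & V_\rt\\
0        & \circ & \circ & \circ & s_3   & N_\up & s_5   & \circ\\
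{[-3,-1]}& N_\lf & N_\lf & N_\lf & N_\lf & N_\up & N_\rt & N_\rt\\
-4       & \bullet & s_7 & N     & s_2   & N_\up & s_4   & \bullet\\
-5       &       & \bullet & N   & s_1   & V     & V     & \\
{[-23,-6]}&      & \bullet & N   & H     & V     & V     &
\end{array}
\]
\caption{A hub in local coordinates. Edge lines are marked $\bullet$ and center lines $\circ$. The $18$ spare cells $H$ between the incoming rails store the loads that the six outgoing rails discard.}
\label{fig:hub}
\end{figure}

\subsection{Filling the Remaining Cells}\label{sec:closure}

Divide the hubs into nine groups according to $z/29$ modulo $3$ in each coordinate. Process the hubs one at a time, group by group. For a hub $z$, take every $S\in\Sq$ that contains $\bx(z)$. Consider the left and right parts of $S$, each including the column through $z$. By Lemma~\ref{lem:cross}, each part has a full row and a full column in $Z$. Let $p$ be their common cell. Insert the uncovered cells of the part by the cell rule, in order of increasing Manhattan distance from $p$.

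Finally, apply the recipe to the $n$ loads as in the proof of Lemma~\ref{lem:recipe}.

\section{Properties}

This section proves that the algorithm always succeeds, and then treats makespan, robustness and narrow floor plans.

\begin{theorem}\label{thm:main}
Every floor plan with clearance $38$ and a standard door is universal. Given $A$ and $D$, an arrangement that satisfies both, with access paths of length $O(\rho+1)$, can be computed in $O(n^2)$ time.
\end{theorem}

\begin{proof}
Consider a cell $v$ when it is inserted in Section~\ref{sec:closure}. It is not in $Z$, so it lies in neither the row nor the column of $p$. It thus has two neighbors in the same part of $S$ that are closer to $p$, and both are already covered. Neither is spare, by Lemma~\ref{lem:skeleton} and because $v\notin Z$. So the cell rule applies. Every cell of $W$ lies in a square of $\Sq$, and every such square contains a box. The final recipe therefore covers $W$ at cost $0$, and $W$ is universal by Lemma~\ref{lem:recipe}.

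To bound path lengths, follow the $i$-supports provided by the construction, starting from any cell. No cell is repeated. A cell outside $Z$ is supported by cells covered before it. The cells inserted for a hub lie in the $67\times67$ square centered at that hub. These squares are pairwise nonadjacent within a group, since their centers are at least $87$ apart. The path thus visits at most $9\cdot67^2$ cells before it reaches $Z$.

Assign to each hub $z$ the cells of $\Gamma_z$ that are not in the recipes of its children, and assign the entrance to the root. Each hub gets at most $67^2$ cells. The supports of these cells are assigned to the same hub or to its parent. As $\mathcal T$ has depth at most $2\rho+2$, the path has length $O(\rho+1)$.

For the running time, the squares in $W$ that are reachable from $S_0$ can serve as $\Sq$, and they are found by graph search. (If $\Sq$ is given, we use it instead.) The recipe has $O(n)$ nodes, and each insertion takes $O(n)$ time. Applying the recipe takes $O(n)$ time per internal node and $O(|P|^2)$ time per piece $P$. The total is $O(n^2)$. \qed
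\end{proof}

In Theorem~\ref{thm:main} and below, $\rho$ refers to the family $\Sq$ that the algorithm uses. Robots can execute the resulting arrangement with priorities given by the sequences.

\begin{theorem}\label{thm:robots}
Let $W$ have clearance $38$ and a standard door, and let $1\le m\le n$. For all $A$ and $D$, $m$ robots can perform each phase without collisions or relocations, with makespan $O(n+n\rho/m)$.

If there are no other door cells, then every plan for either phase, even with relocations, has makespan $\Omega(n+n\delta/m)$, where $\delta$ is the mean distance in $W$ from a cell to the door. The two bounds agree up to a constant factor if $m\ge\rho$ or $\delta=\Omega(\rho)$.
\end{theorem}

\begin{proof}
Use the arrangement of Theorem~\ref{thm:main}. Group time into \emph{steps} of a constant number of timesteps. In a step, each robot can turn, move one cell, and pick up or drop off. We will ensure that different robots occupy the same cell only at steps that are at least two apart. This excludes both kinds of robot collision.

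Storage proceeds in rounds of at most $m$ consecutive loads. For the $j$-th load of a round, let $F_j$ be the set of cells not assigned to any load that arrives earlier. Let $d_j(v)$ be the distance from the door to $v$ within $F_j$. Robot $j$ enters at step $2j$, follows a shortest path in $F_j$, drops its load and waits beneath it.

For $i<j$ we have $F_j\subseteq F_i$, so $d_j\ge d_i$. A cell $v$ on both paths is reached at steps $2i+d_i(v)$ and $2j+d_j(v)$, and the latter is larger by at least two. The final cell of robot $i$ is not in $F_j$, and robot $j$ reaches its own final cell only after robot $i$ has passed. Hence neither robots nor loads collide.

Once all loads of the round are stored, the empty robots return in order of distance, as in unlabeled routing~\cite{yu}. Renumber them so that their distances to the door in $W$ satisfy $h_1\le h_2\le\cdots$, and restart the clock. Robot $j$ waits until step $2j$ and then leaves along a shortest path in $W$. For $i<j$, robot $i$ moves only into cells at distance less than $h_j$, so it avoids the starting cell of robot $j$. Consider any other common cell, at distance $h$. Robot $i$ is there for the last time at step $2i+h_i-h$, and robot $j$ arrives at step $2j+h_j-h$, at least two steps later.

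A round takes $O(m+\rho)$ steps, and there are $\lceil n/m\rceil\le2n/m$ rounds. For retrieval, construct the storage schedule for the reverse of $D$ and run its steps backward. The separation of two steps is preserved.

For the lower bound, at most nine loads cross the door per timestep. Every cell holds a load between the two phases, so loads travel a total distance of at least $n\delta$ in each phase. At most $m$ loads move per timestep. \qed
\end{proof}

Following~\cite{robust}, an arrangement is \emph{$k$-robust} if it satisfies every reordering of $D$ in which load $i$ departs before load $j$ whenever $j-i>k$. Any of the loads $1,\dots,k+1$ may then depart first, so at least $k+1$ door cells are needed. On tiled floor plans, a constant multiple of this number suffices.

\begin{theorem}\label{thm:robust}
Let $W$ be a connected union of tiles from a square tiling of side $152(k+1)$. Suppose that one side of one tile lies on the boundary of $W$ and consists of door cells. Then, for every $A$, some $k$-robust arrangement satisfies $A$.
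\end{theorem}

\begin{proof}
Let $q=2(k+1)$. Cut each tile into four quarters, each a $q\times q$ array of $38\times38$ squares. Walking around a spanning tree of the tiles gives a Hamiltonian cycle of the quarters~\cite{gabriely}. Enter a quarter through the door and follow this cycle until every quarter has been visited, going straight in the last one. Run $q$ parallel lanes of squares along the route, nested at the turns. The lanes partition $W$, and each is a floor plan with clearance $38$ and a standard door. A lane takes at most $2q-1$ of the $q^2$ squares of each quarter. It therefore has fewer than $M=n/(k+1)$ cells.

List the loads $c+(k+1)j$, for $1\le c\le k+1$ and $0\le j<M$, in lexicographic order of $(c,j)$. Cut the list into consecutive segments whose lengths are the lane sizes. Two loads in one segment either have the same $c$, or have indices $(c,j)$ and $(c+1,j')$ with $j'\le j-2$. In both cases their labels differ by more than $k$.

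Apply Theorem~\ref{thm:main} to each lane and its segment. Every cell other than a door cell has a $2$-support. It also has a $1$-support whose label is smaller by more than $k$, and this remains a support in every permitted reordering. \qed
\end{proof}

The clearance assumption in Theorem~\ref{thm:main} cannot be lowered to $2$.

\begin{proposition}\label{prop:lower}
Attach a straight dead-end corridor of width $2$ perpendicularly to a side of a square room that has $n_0$ cells and contains all door cells. If $n\ge3(n_0+1)$, the floor plan is not universal.
\end{proposition}

\begin{proof}
Choose $A$ so that $<_2$ begins $3,2,1,6,5,4,\dots$, and suppose that an arrangement satisfies $A$ and $D$. The \emph{depth} of a cell is its distance from the room. Let $h_j$ be the largest depth of the loads $1,\dots,3j$, with $h_0=0$.

Each of the loads $3j-2$ and $3j$ is on a door cell or is adjacent to a load in $[1,3j-3]$. Both thus have depth at most $h_{j-1}+1$. If load $3j-1$ were deeper than $h_{j-1}+1$, it would need $3j-2$ as its $1$-support and $3j$ as its $2$-support. But a corridor cell has only one shallower neighbor. Hence $h_j\le j$ for all $j\le n/3$. Counting cells gives $3j\le n_0+2j$, which fails for $j=n_0+1$. \qed
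\end{proof}

When there are many door cells, the insertion lemma also applies to floor plans of much smaller clearance than $38$.

\begin{proposition}\label{prop:small}
Let $Z_0$ consist of all door cells and of any pairwise disjoint rectangles in $W$ whose bases are three door cells. If repeatedly adding cells with two neighbors in the current set extends $Z_0$ to $W$, then $W$ is universal.
\end{proposition}

\begin{proof}
The rectangles have waste $0$ by Lemma~\ref{lem:beam}, and so does each remaining door cell. Combine them with $\then{\mathrm{red}}$ in any order, and then apply the cell rule and Lemma~\ref{lem:recipe}. \qed
\end{proof}

For example, the open-sided rectangle of~\cite{zhang} remains universal under any set of obstacles such that each column containing an obstacle has three obstacle-free columns immediately on each side.

\section{Conclusion}

Relocation-free storage at full capacity requires neither a rectangle nor an open side. For known sequences, clearance $38$ and one standard door suffice on a floor plan of any shape. The resulting arrangements have access paths of length $O(\rho+1)$ and support parallel execution with a proven makespan bound.

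The results are theoretical, and the constants in the bounds on path length and makespan are large. We have not determined the least sufficient clearance: $38$ works and $2$ does not. It is open whether clearance $3$ and a three-cell door suffice, which would match the threshold for rectangles. It is also open whether Theorem~\ref{thm:robust} extends from tiled floor plans to all floor plans whose clearance and door width are a sufficiently large multiple of $k+1$.

\end{document}
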